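\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}[lemma]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\cE}{\mathcal E}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\nuc}[1]{\|#1\|_{\rm nuc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{Learning Complementarities from Bundled Choices\\ when Tastes Are Unobserved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two products may sell together because they go well together, or because the same people like both. These explanations are usually separated with prices or with repeated purchases. We show that variation in the assortment is enough. In a multinomial logit model for bundles of $d$ items, every user has private tastes drawn from an arbitrary unknown bounded distribution, and buys only once. The goal is to learn the low-rank matrix of interactions. For fixed rank and uniformly random assortments of size $k\ge1/\eps$, a polynomial-time algorithm reaches error $O(\eps)$ from $k^{O(\log(1/\eps))}\,d\log d$ purchases. We prove that the order of this exponent is optimal. When the seller designs the assortments, lists of poly-logarithmic length give the same near-minimax rate that is known for identical users. No design with lists of bounded length identifies the interactions in general.
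\end{abstract}

\section{Introduction}

A retailer who sees a shirt and a pair of jeans sell together would like to know why. The two may be complements. They may also not interact at all, and merely appeal to the same people. The answer matters for revenue management: withdrawing the jeans hurts the shirt in the first case and leaves it untouched in the second.

Oh, Thekumparampil and Xu \cite{OTX} proposed to learn interactions from bundled purchases, as a low-rank matrix in a MultiNomial Logit (MNL) model. All users in their bundled model share this matrix, so every association in the data is attributed to interaction. We give each user private tastes, and ask whether the interaction can still be learned when she buys once and no prices or covariates are recorded. We study two scenarios.
\begin{itemize}
\item {\em Random assortments.} As in \cite{OTX}, each user sees $k$ uniformly random items from each of two categories and buys one pair. Her tastes influence both halves of the purchase.
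\item {\em Designed assortments.} The seller decides what each user sees, using the earlier purchases of other users. The seller has no other instrument.
\end{itemize}
The tastes are bounded, but their joint distribution is otherwise free. It need not be a finite mixture, have low rank, or be unrelated to the interactions. We never estimate it.

{\bf Contribution.}
For random assortments, we recover the interaction matrix, including its scale, up to an error that vanishes as $k$ grows. The algorithm runs in polynomial time, and its sample size is nearly linear in the number of items (Theorem~\ref{thm:ub}). At fixed rank, accuracy $\eps$ costs a factor $k^{O(\log(1/\eps))}$, and every estimator needs $k^{\Omega(\log(1/\eps))}$ samples (Theorem~\ref{thm:lb}). For designed assortments this cost disappears. We obtain the rate of \cite{OTX} under every taste distribution, with lists of poly-logarithmic length (Theorem~\ref{thm:design}). This rate is optimal up to a logarithm, and poly-logarithmic length is necessary (Theorem~\ref{thm:designlb}).

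{\bf Related work.}
The guarantees for bundles in \cite{OTX} and its journal version \cite{NOTX} assume identical users. Low-rank models of heterogeneous users \cite{OTX,KU} need many observations of each user or of each known user type. Cherapanamjeri et al.\ \cite{CDFM} learn correlated Gaussian utilities from choices among three alternatives.

Separating complementarity from correlated tastes is a basic problem in econometrics. The closest work is Gentzkow's \cite{Gen}, whose utilities have the same form as ours. He uses repeated observations and variables that shift the utility of a single good. Later results use such regressors \cite{FL,AR,OY} or panel data \cite{Wang}. With two purchases per user from the same assortment, the tastes can be conditioned away \cite{Cha}. We know of no earlier result that recovers the interactions from assortments alone with one purchase per user.

We borrow several ideas. Sampling probabilities of alternatives act as offsets to utility \cite{McF78}, demand is the gradient of surplus \cite{McF81}, and market shares can be inverted for mean utilities \cite{Ber}. We extrapolate from Taylor coefficients as in Barvinok's interpolation method \cite{Bar}, and remove bias by Richardson extrapolation. The nuclear norm step is analyzed as in \cite{NW,OTX}. Theorem~\ref{thm:lb} uses moment matching \cite{WY}, made quantitative by a reduction of pole order in the style of Griffiths \cite{Gri}.

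Section~\ref{sec:model} gives the model and the identities behind both algorithms. Sections~\ref{sec:random} and~\ref{sec:design} treat the two scenarios. Proofs are in the appendix.

{\bf Notations.}
Matrix norms are normalized. For $p\times q$ matrices, $\ip XY=(pq)^{-1}\sum_{j,l}X_{jl}Y_{jl}$, and $\|X\|=\ip XX^{1/2}$ is the root mean square entry. We write $\sigma_i(X)$ for the singular values of $X/\sqrt{pq}$, and set $\op X=\sigma_1(X)$ and $\nuc X=\sum_i\sigma_i(X)$. A matrix is {\em additive} if it has the form $f(j)+g(l)$. The matrices whose rows and columns sum to zero form the orthogonal complement of the additive ones, and $\Pi$ is the projection onto them. The uniform average over a set $A$ is $\avg_A$. The letters $c,C$ denote positive constants that depend only on the bound $\alpha$ below and may change from line to line. Running times count arithmetic operations, and allow singular value decompositions and convex programs.

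\section{Model and Algorithm}\label{sec:model}

\subsection{Bundled choices with private tastes}

The two categories have $d_1$ and $d_2$ items, and $d=d_1+d_2$. Each user independently draws tastes $(a,b)$ from a distribution $\mu$ on $[-\alpha,\alpha]^{d_1}\times[-\alpha,\alpha]^{d_2}$. Her utility for the bundle $(j,l)$ is
\begin{equation}\label{eq:utility}
a_j+b_l+\Gamma^*_{jl}+\text{independent standard Gumbel noise}.
\end{equation}
She is shown a list $S$ from the first category and a list $T$ from the second, chosen independently of her tastes. She therefore buys a bundle in $S\times T$ with probability proportional to
\[
w(j,l)=\exp(a_j+b_l+\Gamma^*_{jl}).
\]
We observe $S$, $T$ and the purchase for each of $n$ users. Following \cite{OTX}, lists are sampled with replacement and repeated items count as separate alternatives. Section~\ref{sec:disc} shows that repeats are inessential.

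An additive part of $\Gamma^*$ can be absorbed into the tastes, so we assume that $\Gamma^*$ lies in
\[
\Omega_\alpha=\{\Gamma\in\R^{d_1\times d_2}:\ \Pi\Gamma=\Gamma,\ \max_{j,l}|\Gamma_{jl}|\le\alpha\}.
\]
Then $1/M\le w\le M$ for $M=e^{3\alpha}$. The bundled model of \cite{OTX} is the case where $\mu$ is a point mass.

To see the difficulty, let $x,y$ be balanced sign vectors, let $\Gamma^*=0$, and let $(a,b)=\pm\alpha(x,y)$ with a random sign. If the whole catalogue is offered, the purchase has density $1+\tanh^2(\alpha)\,x_jy_l$. Identical users with a nonzero rank-one interaction produce exactly the same law.

\subsection{Assortments as prices}

Suppose the lists are drawn from distributions $s$ and $t$. As their lengths grow, the probability of buying $(j,l)$ tends to
\begin{equation}\label{eq:limit}
\E_\mu\frac{s(j)\,t(l)\,w(j,l)}{\sum_{j',l'}s(j')\,t(l')\,w(j',l')}.
\end{equation}
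Here $\log s(j)$ and $\log t(l)$ shift the utilities of all users by known amounts, as discounts would. Our algorithms use three consequences.

$(a)$ {\em Cross effects reveal which items are alike.} For $A\subseteq[d_1]$ let $\rho=w/\avg_{A\times[d_2]}w$, with marginals $\rho_1(j)=\avg_l\rho(j,l)$ and $\rho_2(l)=\avg_{j\in A}\rho(j,l)$. Define
\begin{equation}\label{eq:K}
K_A(j,l)=\E_\mu\big[\rho(j,l)-\rho_1(j)\rho_2(l)\big],\qquad j\in A,\ l\in[d_2].
\end{equation}
This measures how demand for $j$ responds when $l$ is offered more often. We will show that $K_A$ has constant correlation with the variation among the rows of $\Gamma^*$ in $A$, for every $\mu$.

$(b)$ {\em Surplus separates interactions from tastes.} Let $W(A,B)=\E_\mu\log\avg_{A\times B}w$. If $\Gamma^*$ equals a constant $\gamma$ on $A\times B$, then
\begin{equation}\label{eq:surplus}
W(A,B)=\gamma+\E_\mu\log\avg_Ae^{a}+\E_\mu\log\avg_Be^{b}.
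\end{equation}
The tastes contribute only additive terms. Differences of $W$ are integrals of the demand \eqref{eq:limit}.

$(c)$ {\em An interaction can be cancelled.} Offer a single item $j$, and draw $T$ from $t(l)\propto e^{-\Gamma^*_{jl}}$. By \eqref{eq:limit}, the law of the second item purchased no longer depends on $j$.

\section{Learning from random assortments}\label{sec:random}

In this section $S=(j_1,\dots,j_k)$ and $T=(l_1,\dots,l_k)$ consist of independent uniform items. We reorder each list so that the purchased item comes first and the others follow in random order.

The plan is to cluster the items using $(a)$ and then apply $(b)$. Both steps concern lists drawn from a single cluster, and such lists are exponentially rare in the data. We reach them by analytic continuation.

The {\em mass} of $A\subseteq[d_1]$ is $|A|/d_1$. Put $h_A=(d_1/|A|)\mathbf 1_A-1$, and use the same notation in the second category. The density $1+zh_A$ is uniform on $[d_1]$ at $z=0$ and uniform on $A$ at $z=1$. With $J=I-\mathbf 1\mathbf 1^T/d_2$, each observation defines two polynomials:
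\begin{align*}
Y_A(z)&=d_1d_2\,\mathbf 1_A(j_1)\prod_{i=2}^k\big(1+zh_A(j_i)\big)\;e_{j_1}(e_{l_1}+k\,e_{l_2})^TJ\ \in\ \R^{A\times[d_2]},\\
Y_{A,B}(z)&=\int_0^z\partial_y\big[(1+yh_A(j_1))(1+yh_B(l_1))\big]\prod_{i=2}^k(1+yh_A(j_i))(1+yh_B(l_i))\,dy .
\end{align*}
At $z=1$ these are importance-weighted estimates of $K_A$ and of a surplus difference, but the weights are exponential in $k$. We use only their first few coefficients instead. For a small constant $\delta$, let
\[
\phi(x)=-\delta\log\big(1-(1-e^{-1-1/\delta})x\big),
\]
and let $\zeta\in(0,1)$ solve $\phi(\zeta)=1$. For a polynomial $F$, let $\cE F$ be the degree-$L$ Taylor polynomial of $F\circ\phi$ at $0$, evaluated at $\zeta$. Let $\widehat K_A$ and $\widehat W_{A,B}$ be the averages of $\cE Y_A$ and $\cE Y_{A,B}$ over a batch of users.

Given a rank bound $r\ge1$ and an accuracy $\eps$, take $L$ and $D$ of order $\log(1/\eps)$, $R$ of order $r$, and $p_0=\eps^{Cr}$. The constants are fixed in Appendix~\ref{app:ub}. Divide the users into $2D+1$ equal batches.
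\begin{enumerate}
\item Start with the single cell $[d_1]$. In each of $D$ rounds, use a new batch to split every cell $A$ of mass at least $p_0$, as follows. Let $H$ be a best rank-$R$ approximation of $\widehat K_A$. The {\em level} of $j\in A$ is the least integer $i\ge0$ for which row $H_j$ satisfies $\|H_j\|\le2^i\|H\|$. Round the coordinates of $H_j$, in an orthonormal basis of the row space, to multiples of $\delta2^i\|H\|/\sqrt R$. Items with the same level and the same rounded row form a new cell. If $H=0$, keep $A$ whole.
\item Merge all cells of mass below $p_0$ into one of the other cells. Repeat both steps for the second category.
\item From the last batch compute $\widehat W_{A,B}$ for all pairs of cells. Let $\widehat W$ be the $d_1\times d_2$ matrix equal to $\widehat W_{A,B}$ on $A\times B$, and output $\hG=\Pi\widehat W$.
\end{enumerate}

\subsection{Performance guarantee}

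\begin{thm}\label{thm:ub}
Let $\Gamma^*\in\Omega_\alpha$ have rank at most $r$, and let $\mu$ be arbitrary. Suppose that $0<\eps\le1/2$, $k\ge1/\eps$, and
\[
n\ \ge\ (k\,\eps^{-r})^{C\log(1/\eps)}\;d\log d .
\]
Then the algorithm runs in time polynomial in $n$, and with probability at least $1-d^{-3}$,
\[
\|\hG-\Gamma^*\|\ \le\ C\sqrt r\,\eps .
\]
\end{thm}

The proof is in Appendix~\ref{app:ub}. No incoherence, condition number or cluster structure is assumed. Choosing $\eps$ as small as the hypotheses allow gives the following bound.

\begin{coro}[{\bf Consistency}]\label{cor:rate}
Let $N=n/(d\log d)\ge1$. For every $k\ge2$, a polynomial-time estimator achieves, with probability at least $1-d^{-3}$,
\[
\|\hG-\Gamma^*\|\le C\sqrt r\,\big(k^{-1}+N^{-c/(r\log k)}\big).
\]
\end{coro}

At fixed rank the error thus tends to zero whenever $k\to\infty$ and $\log k=o(\log N)$. Deciding whether any interaction is present is much cheaper, because it needs no continuation.

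\begin{coro}[{\bf Testing for complementarity}]\label{cor:test}
If $0<\eps\le 1/2$, $k\ge1/\eps$ and $n\ge Ck^2\eps^{-2}d\log d$, then thresholding $\op{\widehat K_{[d_1]}}$ distinguishes $\Gamma^*=0$ from every rank-$r$ interaction with $\|\Gamma^*\|\ge C\sqrt r\,\eps$. The error probability is at most $d^{-3}$ for every $\mu$.
\end{coro}

\subsection{Information-theoretic lower bound}

The exponent $\log(1/\eps)$ cannot be improved, even at rank one and with unlimited computation.

\begin{thm}\label{thm:lb}
Let $d_1,d_2$ be even. Suppose that $0<\eps\le c$, $k\ge1/\eps$ and $n\le k^{c\log(1/\eps)}$. For every estimator there are a rank-one $\Gamma^*\in\Omega_\alpha$ and a taste distribution $\mu$ such that
\[
\Prob\big\{\|\hG-\Gamma^*\|\ge\eps\big\}\ \ge\ 1/3 .
\]
\end{thm}

The proof is in Appendix~\ref{app:lb}. For identical users, the rate in \cite{OTX} does not depend on $k$. With private tastes, very long random lists are harmful: they all have nearly the same composition, so they supply little variation.

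\section{Learning from designed assortments}\label{sec:design}

We now let the seller choose lists of length at most $k$, and search for the cancellation in $(c)$. That identity is exact only for infinite lists, so we combine several lengths with signed weights. Lemma~\ref{lem:weights} provides weights $\beta_1,\dots,\beta_k$, computable by linear programming, such that
\begin{equation}\label{eq:weights}
\|\beta\|_1\le2,\qquad\sum_{m=1}^k\beta_m\,P(1/m)=P(0)\quad\text{for all polynomials $P$ of degree at most }\lfloor k^{1/4}/2\rfloor .
\end{equation}
Let $\tau=e^{-6\alpha}$ and $\lambda_0=\sqrt{d\log d/n}$. Start from $\Theta=0$, and run the following round for $i=\lceil C\log n\rceil,\dots,2,1$.
\begin{enumerate}
\item For each of $\lfloor n/(2i^2)\rfloor$ new users, draw $j$ uniformly and draw $m$ with probability $|\beta_m|/\|\beta\|_1$. Offer $S=(j)$ and a list $T$ of $m$ independent draws from $t_j(l)\propto e^{-\Theta_{jl}}$.
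\item Let $\widehat q$ be the average of $\|\beta\|_1\,{\rm sign}(\beta_m)\,d_1d_2\,e_je_l^T$ over the purchases $(j,l)$ of these users.
\item With $\lambda_i=Ci^4\lambda_0$, replace $\Theta$ by
\begin{equation}\label{eq:prox}
\Theta^+=\arg\min_{X\in\Omega_\alpha}\ \tfrac12\|X-\Theta-\tau\widehat q\,\|^2+\tau\lambda_i\nuc X .
\end{equation}
\end{enumerate}
The output $\hG$ is the last iterate.

\subsection{Performance guarantee}

\begin{thm}\label{thm:design}
Let $\Gamma^*\in\Omega_\alpha$ and $\mu$ be arbitrary, and let $n\ge Cd\log d$. With probability at least $1-d^{-3}$, for every $r\ge1$,
\[
\|\hG-\Gamma^*\|^2\ \le\ C\Big(r\lambda_0^2+\lambda_0\sum_{i>r}\sigma_i(\Gamma^*)+\exp(-c\,k^{1/4})\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:design}. The first two terms are the estimation and approximation errors found in \cite{OTX} for identical users. The tastes add only the third.

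\begin{coro}[{\bf Exact low-rank matrices}]
If in addition $\Gamma^*$ has rank at most $r$ and $k\ge C\log^4n$, then with the same probability
\[
\|\hG-\Gamma^*\|\le C\sqrt{\frac{r\,d\log d}{n}} .
\]
\end{coro}

\subsection{Information-theoretic lower bound}

\begin{thm}\label{thm:designlb}
Let $d_1,d_2\ge16$ be even, $1\le r\le\min\{d_1,d_2\}/2$ and $k\ge2$. For every adaptive design whose two lists have length at most $k$, and every estimator,
\[
\sup_{\mu,\ \Gamma^*\in\Omega_\alpha,\ {\rm rank}\,\Gamma^*\le r}\E\|\hG-\Gamma^*\|\ \ge\ c\,\min\Big\{1,\sqrt{\frac{rd}n}\Big\}+c\,\exp(-k^C).
\]
\end{thm}

The proof is in Appendix~\ref{app:designlb}. The second term comes from two models that have different interactions and exactly the same purchase probabilities on all such lists. In particular, randomizing the first item does not by itself identify $\Gamma^*$. Together, Theorems~\ref{thm:design} and~\ref{thm:designlb} show that the list length needed for accuracy $\eps$ is $(\log(1/\eps))^{\Theta(1)}$.

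\section{Discussion}\label{sec:disc}

In a large catalogue, neither algorithm depends on repeated items. Given the item in one position of each list, a repeat has probability at most $Ck^2/\min\{d_1,d_2\}$. Conditioning on no repeats therefore changes each entrywise expectation in our proofs by at most this amount times the bound on the weights. Theorem~\ref{thm:ub} continues to hold if $\min\{d_1,d_2\}\ge(k\eps^{-r})^{C\log(1/\eps)}$. For $k^2\le cd_2$, the error $\|\hG-\Gamma^*\|$ in Theorem~\ref{thm:design} gains a term $Ck^2/d_2$.

Three questions remain. $(a)$ We do not know whether $k\ge1/\eps$ is necessary for random lists of a single length, or whether the factors $d$ and $k^{\Theta(\log(1/\eps))}$ must multiply. $(b)$ The best power of the logarithm in the length of designed lists is open. $(c)$ Our constants grow quickly with $\alpha$, and the proofs do not cover unbounded tastes.

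\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:ub}}\label{app:ub}

We use the matrix Bernstein inequality \cite{Tro} in the following form. Let $X$ be a random matrix with at most $d$ rows and columns in total. Suppose that its ordinary spectral norm is at most $U$, and that $\E XX^T$ and $\E X^TX$ have spectral norm at most $V$. With probability at least $1-de^{-u}$, the average of $n'$ independent copies differs from $\E X$ in spectral norm by at most
\begin{equation}\label{eq:bern}
C\big(\sqrt{Vu/n'}+Uu/n'\big).
\end{equation}

For $A\subseteq[d_1]$, let $G_A$ be the restriction of $\Gamma^*$ to $A\times[d_2]$ with its mean row subtracted from each row, and put $v(A)=\|G_A\|^2$. The matrix $G_A$ has rank at most $r$, and its rows and columns sum to zero. The proof rests on three lemmas. The first shows that the continuation is accurate.

\begin{lemma}\label{lem:est}
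Let $A,B$ be fixed sets of mass at least $p_0$. Let $L=\lceil C\log(1/\eps)\rceil$, $Q=(Ck/p_0)^{L+1}$ and $u\ge1$. With a batch of at least $CQ^2\eps^{-2}du$ users, with probability at least $1-2de^{-u}$,
\[
\op{\widehat K_A-K_A}\le C\eps,\qquad\big|\widehat W_{A,B}-W(A,B)+W([d_1],[d_2])\big|\le C\eps .
\]
For $A=[d_1]$, the first bound holds with $Q=k+1$.
\end{lemma}

The second shows that tastes can neither create nor hide a cross effect.

\begin{lemma}\label{lem:cross}
There are constants $c_0,C_0>0$ such that $\ip{K_A}{G_A}\ge c_0\,v(A)$ and $\|K_A\|\le C_0\sqrt{v(A)}$ for all $A$ and $\mu$.
\end{lemma}

The third shows that a split makes progress without creating too many small cells.

\begin{lemma}\label{lem:split}
The cells $A'$ obtained by splitting $A$ always satisfy $\sum_{A'}\sqrt{|A'|/|A|}\le e^{Cr}$. If $\widehat K_A$ satisfies the bound in Lemma~\ref{lem:est}, then also
\[
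\sum_{A'}\frac{|A'|}{|A|}\,v(A')\ \le\ (1-c)\,v(A)+Cr\eps^2 .
\]
\end{lemma}

The algorithm computes at most $2D/p_0+1/p_0^2$ estimates. Each uses a batch independent of the cells involved. Apply Lemma~\ref{lem:est} with $u=C\log(dD/p_0)$. Since $p_0=\eps^{Cr}$, the assumed sample size is enough for all estimates to satisfy their bounds with probability at least $1-d^{-3}$. We work on this event.

Call a cell {\em large} if its mass is at least $p_0$. Let $V_i$ be the sum of ${\rm mass}(A)\,v(A)$ over the large cells after round $i$. Large cells have large parents, so Lemma~\ref{lem:split} gives $V_{i+1}\le(1-c)V_i+Cr\eps^2$. Hence $V_D\le Cr\eps^2$ for $D=\lceil C\log(1/\eps)\rceil$.

By the first part of Lemma~\ref{lem:split}, the square roots of the masses of the final cells sum to at most $e^{CrD}$. The cells that are not large therefore have total mass at most $\sqrt{p_0}\,e^{CrD}$. We choose $p_0=\eps^{Cr}$ to make this at most $\eps^2$. In particular a large cell exists. Approximating the merged items by the mean row of the cell that receives them adds at most $4\alpha^2\eps^2$ to the squared error.

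The same argument applies to the second category. Let $\bar\Gamma$ be obtained by averaging $\Gamma^*$ over each product of final cells. Averaging in each category is an orthogonal projection, so
\[
\|\Gamma^*-\bar\Gamma\|\le C\sqrt r\,\eps .
\]
All weights lie in $[1/M,M]$, so replacing $\Gamma^*$ by $\bar\Gamma$ changes $W(A,B)$ by at most $C\avg_{A\times B}|\Gamma^*-\bar\Gamma|$. By \eqref{eq:surplus}, Jensen's inequality and Lemma~\ref{lem:est},
\[
\widehat W=\bar\Gamma+(\text{an additive matrix})+E,\qquad\|E\|\le C\|\Gamma^*-\bar\Gamma\|+C\eps .
\]
Applying $\Pi$ removes the additive matrix and fixes $\Gamma^*$, which proves the error bound. The running time is polynomial because $k$, $d$ and $1/p_0$ are at most $n$.\qed

\subsection{Proof of Lemma \ref{lem:est}}

By symmetry among positions, the reordered lists have density
\[
\E_\mu\big[w(j_1,l_1)/Z\big],\qquad Z=k^{-2}\sum_{i,i'}w(j_i,l_{i'}),
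\]
with respect to the uniform law. This density is at most $M^2$.

Let $s_z$ and $t_z$ be the distributions with densities $1+zh_A$ and $1+zh_B$. When treating $Y_A$, take $B=[d_2]$, so that $t_z$ is uniform. For $z\in[0,1]$, let $\E_z$ be expectation over the tastes and over independent lists drawn from $s_z$ and $t_z$. Define
\[
g_z(j,l)=\E_z\big[w(j,l)/Z\ \big|\ j_1=j,\ l_1=l\big].
\]
Let $l'$ be an extra uniform item, let $Z'$ be $Z$ with $l_2$ replaced by $l'$, and put $X(l)=k^{-1}\sum_iw(j_i,l)$. Then $k(Z'-Z)=X(l')-X(l_2)$. Define
\[
g'_z(j,l)=\E_z\Big[\frac{w(j,l_1)\,(X(l')-X(l))}{ZZ'}\ \Big|\ j_1=j,\ l_2=l\Big].
\]
The products in $Y_A$ and $Y_{A,B}$ are likelihood ratios, and $J$ subtracts row means. Therefore
\begin{align}
\E Y_A(z)_{jl}&=g_z(j,l)-\avg_{l''}g_z(j,l'')+g'_z(j,l),\label{eq:rep1}\\
\frac{d}{dz}\E Y_{A,B}(z)&=\sum_{j,l}\partial_z[s_z(j)t_z(l)]\;g_z(j,l).\label{eq:rep2}
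\end{align}
The coefficients $\partial_z[s_z(j)t_z(l)]$ have absolute sum at most $C$ for $z$ in any fixed bounded set.

\medskip\noindent{\bf Bias from finite lists.}
Condition on the tastes and on $j_1,l_1$, and for $g'_z$ also on $l_2,l'$. Call the other positions {\em free}. Each of $Z,Z',X(l),X(l')$ lies in $[1/M,M]$. Each has mean within $C/k$ of the corresponding average under $s_z,t_z$. Each has variance at most $C/k$ by the Efron--Stein inequality, since one position changes it by at most $C/k$. By a second-order Taylor expansion, replacing them with these averages changes $g_z$ and $g'_z$ by at most $C/k$.

At $z=1$ this replacement turns \eqref{eq:rep1} into
\[
\E_\mu\big[\rho(j,l)-\rho_1(j)+\rho_1(j)(1-\rho_2(l))\big]=K_A(j,l).
\]
It turns \eqref{eq:rep2} into the derivative of $\E_\mu\log\sum_{j,l}s_z(j)t_z(l)w(j,l)$. Thus the entries of $\E Y_A(1)$, and the number $\E Y_{A,B}(1)$, are within $C/k\le C\eps$ of their targets.

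\medskip\noindent{\bf Continuation.}
With the same conditioning, substitute $1/Z=M^{-1}\sum_{p\ge0}(1-Z/M)^p$, and the same series for $1/Z'$. The terms of total power $p$ in the integrand of $g_z$ or $g'_z$ have sum at most $C(p+1)\theta^p$ in absolute value, where $\theta=1-M^{-2}$. This sum is also a sum of functions of at most $2p+1$ free positions each. Its expectation is therefore a polynomial in $z$ of degree at most $2p+1$, bounded by $C(p+1)\theta^p$ on $[0,1]$.

A polynomial of degree $m$ that is bounded by $1$ on $[0,1]$ is bounded by $\varrho^m$ inside the Bernstein ellipse with foci $0,1$ and parameter $\varrho>1$. Fix $\varrho$ with $\varrho^2\theta<1$ and sum over $p$. It follows that the polynomials $g_z$ and $g'_z$ are bounded by $C$ inside this ellipse, uniformly in $k$. By \eqref{eq:rep1} and \eqref{eq:rep2}, so are $\E Y_{A,B}$ and the entries of $\E Y_A$.

On the unit disk, $-\delta\le{\rm Re}\,\phi\le1+\delta$ and $|{\rm Im}\,\phi|\le2\delta$. For small $\delta$, the map $\phi$ therefore sends the disk into the ellipse, and $|\phi|\le2$. If $F$ is one of the bounded polynomials above, Cauchy's estimate for $F\circ\phi$ gives
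\[
|\cE F-F(1)|\le C\zeta^L\le C\eps .
\]

\medskip\noindent{\bf Concentration.}
Since $\phi(0)=0$, the value $\cE F$ is a linear combination of the coefficients of $z^0,\dots,z^L$ in $F$. By Cauchy's estimate for $\phi^q$, the weight of $z^q$ is at most $2^q/(1-\zeta)$ in absolute value. The coefficients of $Y_{A,B}$, and those of the scalar product in $Y_A$, are dominated by those of $(1+z/p_0)^{2k}$. Applying $\cE$ to either gives a number of size at most $(Ck/p_0)^L$.

Hoeffding's inequality now handles $\widehat W_{A,B}$. The density of the lists is at most $M^2$, so the matrix $\cE Y_A/\sqrt{|A|d_2}$ satisfies the hypotheses of \eqref{eq:bern} with $U=Qd$ and $V=CQ^2d$. This handles $\widehat K_A$. If $A=[d_1]$, then $h_A=0$, the scalar product is $1$, and $Q=k+1$ suffices.\qed

\subsection{Proof of Lemma \ref{lem:cross}}

Fix the tastes. Put $\Delta=\rho-\rho_1\rho_2$ and $\Lambda=\log\rho-\log(\rho_1\rho_2)$, as matrices on $A\times[d_2]$. The rows and columns of $\Delta$ sum to zero, and $\Lambda-G_A$ is additive. Hence $\ip\Delta{G_A}=\ip\Delta\Lambda$ and $\|\Lambda\|\ge\|G_A\|$. The entries of $\rho$ and $\rho_1\rho_2$ lie in $[M^{-4},M^4]$, so the mean value theorem gives
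\[
\ip\Delta{G_A}=\ip\Delta\Lambda\ \ge\ M^{-4}\max\{\|\Lambda\|^2,\|\Delta\|^2\}.
\]
Thus $\ip\Delta{G_A}\ge M^{-4}v(A)$, and $\|\Delta\|\le M^4\|G_A\|$ by Cauchy--Schwarz. Average over the tastes.\qed

\subsection{Proof of Lemma \ref{lem:split}}

By Markov's inequality, at most a fraction $4^{1-i}$ of the rows have level $i$. By comparing volumes, there are at most $(C/\delta)^R$ rounded rows at each level. Summing over levels proves the first claim.

Write $v=v(A)$ and $\eta=\op{\widehat K_A-K_A}\le C\eps$. Splitting never increases the average of $v$, so we may assume $v\ge C'r\eps^2$ for a large constant $C'$. Lemma~\ref{lem:cross} and Weyl's inequality give
\[
\op{H-K_A}\le C_0\sqrt{v/R}+2\eta,\qquad\|H\|\le C_0\sqrt v+\sqrt R\,\eta .
\]
Take $R=\lceil(4C_0/c_0)^2r\rceil$. Since $\nuc{G_A}\le\sqrt{rv}$, for $C'$ large enough we have
\[
\ip H{G_A}\ge c_0v-\sqrt{rv}\,\op{H-K_A}\ge c_0v/2,\qquad\|H\|\le2C_0\sqrt v .
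\]
Rounding moves row $j$ by at most $\delta\max\{\|H\|,2\|H_j\|\}$. The rounded matrix $\widetilde H$ therefore satisfies $\|\widetilde H-H\|\le3\delta\|H\|$. For small $\delta$ we get $\ip{\widetilde H}{G_A}\ge c_0v/4$ and $\|\widetilde H\|\le4C_0\sqrt v$.

The rows of $\widetilde H$ are equal within each new cell. The projection of $G_A$ onto matrices with this property thus has squared norm at least $(c_0/(16C_0))^2v$. The squared norm of the residual is $\sum_{A'}(|A'|/|A|)\,v(A')$, which proves the second claim.\qed

\subsection{Proof of Corollaries \ref{cor:rate} and \ref{cor:test}}

For Corollary~\ref{cor:rate}, take $\eps=\max\{1/k,N^{-c/(r\log k)}\}$. If $\eps>1/2$, output zero. Otherwise $k\eps^{-r}\le k^{2r}$, and Theorem~\ref{thm:ub} applies when $c$ is small.

For Corollary~\ref{cor:test}, take $A=[d_1]$, so that $G_A=\Gamma^*$. Lemma~\ref{lem:cross} gives $c_0\|\Gamma^*\|/\sqrt r\le\op{K_A}\le C_0\|\Gamma^*\|$. Now apply the last sentence of Lemma~\ref{lem:est}.\qed

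\section{Proof of the information-theoretic lower bound in Theorem \ref{thm:lb}}\label{app:lb}

Divide each category into two equal classes, labelled by $\chi\in\{0,1\}$. For scalars $a,b,\gamma$, consider the utility
\begin{equation}\label{eq:twoclass}
a\chi(j)+b\chi(l)+\gamma\chi(j)\chi(l).
\end{equation}
Up to a constant, this has the form \eqref{eq:utility} with interaction $\gamma(\chi(j)-\frac12)(\chi(l)-\frac12)$ and tastes $(a+\gamma/2)\chi(j)$ and $(b+\gamma/2)\chi(l)$. It is admissible if $|a|,|b|\le\alpha/2$ and $0\le\gamma\le\alpha$. The interactions for $\gamma$ and $\gamma'$ are at distance $|\gamma-\gamma'|/4$. Given the classes purchased, the purchased positions are uniform within those classes. So only the $2\times2$ table of class probabilities matters.

Define
\[
\psi=\log(1+e^a+e^b+e^{a+b+\gamma}),\qquad u=\partial_a\psi,\quad v=\partial_b\psi,\quad q=\partial_\gamma\psi .
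\]
For balanced lists, the table has marginals $u,v$ and has entry $q$ at $(1,1)$. If the log ratios of the class counts in the two lists are $s$ and $t$, the same functions are evaluated at $(a+s,b+t)$.

For $L\ge1$, let $O_\gamma(a,b)$ be the vector with entries
\[
1,\qquad L^{-|\nu|}\partial^\nu\psi\quad(1\le|\nu|\le L),\qquad L^{-|\nu|}\partial^\nu q\quad(0\le|\nu|\le L-1),
\]
where $\nu$ is a multi-index in $(a,b)$. It has $(L+1)^2$ entries. Let $\pi$ be the uniform law on $[-\alpha/2,\alpha/2]^2$.

\begin{lemma}\label{lem:gram}
The smallest eigenvalue of $\Sigma=\E_\pi[O_\alpha O_\alpha^T]$ is at least $C^{-L}$.
\end{lemma}

The functions $u,v,q$ are analytic and bounded where the imaginary parts of $a,b,\gamma$ are at most $1/4$ in size. By Cauchy's estimates, $O_\gamma$ and $\partial_\gamma O_\gamma$ have length at most $C^L$. Put $\gamma'=\alpha-8\eps$ and
\[
g=O_\alpha^T\,\Sigma^{-1}\,\E_\pi[O_{\gamma'}-O_\alpha].
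\]
Then $|g|\le C^L\eps\le1$ for $L=\lfloor c\log(1/\eps)\rfloor$. The measure $\widetilde\pi=(1+g)\pi$ is nonnegative, and
\begin{equation}\label{eq:match}
\E_{\widetilde\pi}O_\alpha=\E_\pi O_{\gamma'} .
\end{equation}
The first coordinate of \eqref{eq:match} shows that $\widetilde\pi$ is a probability measure. We compare the models $(\alpha,\widetilde\pi)$ and $(\gamma',\pi)$, whose interactions are $2\eps$ apart.

The difference between their tables is a bounded analytic function of $(s,t)$ for $|s|,|t|\le1/4$. By \eqref{eq:match}, all its derivatives of order less than $L$ vanish at the origin. By the Schwarz lemma it is at most $(C\max\{|s|,|t|\})^L$.

Let $\xi$ be the larger deviation from $1/2$ of the class proportions in the two lists. If $\xi\le1/4$, then $|s|,|t|\le C\xi$, and the tables differ by at most $(C\xi)^L$. If $\xi>1/4$, this bound is trivial. Hoeffding's inequality gives $\E\xi^L\le(CL/k)^{L/2}$. Since $L\le\log k$ and $k\ge1/\eps$ is large, the total variation distance for one user is at most
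\[
(CL/k)^{L/2}\le k^{-L/4}.
\]
For $n\le k^{c\log(1/\eps)}$ with $c$ small enough, the distance for $n$ users is at most $1/3$. No estimate is at distance less than $\eps$ from both interactions. Under one of the two models, the error is therefore at least $\eps$ with probability at least $1/3$.\qed

\subsection{Proof of Lemma \ref{lem:gram}}

Put $\kappa=e^\alpha$. The odds ratio of the table is $\kappa$, so $q(1-u-v+q)=\kappa(u-q)(v-q)$. Equivalently,
\begin{equation}\label{eq:quadric}
q^2=q(u+v)+\frac{q-\kappa uv}{\kappa-1}.
\end{equation}
Let $\mathbf m$ be the vector of the monomials $u^iv^j$ and $qu^iv^j$ of total degree at most $L$. Like $O_\alpha$, it has $(L+1)^2$ entries. We prove two facts:
\begin{enumerate}
\item[(i)] $\mathbf m=TO_\alpha$ for a square matrix $T$ whose entries are at most $C^L$ in size;
\item[(ii)] $\E_\pi[\mathbf m\mathbf m^T]\succeq C^{-L}I$.
\end{enumerate}
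Together they give $T\Sigma T^T\succeq C^{-L}I$. Hence $T$ is invertible and $\Sigma\succeq C^{-L}(T^TT)^{-1}$, which proves the lemma.

\medskip\noindent{\bf Proof of (i).}
We have $\partial_au=u(1-u)$, $\partial_av=q-uv$ and $\partial_aq=q(1-u)$. For a monomial $f=u^iv^jq^h$ of degree $p\ge1$, it follows that
\begin{equation}\label{eq:reduce}
uf=\frac{(i+h)f+j\,fq/v-\partial_af}{p}.
\end{equation}
A symmetric identity holds for $vf$. A monomial of degree $p+1$ is either divisible by $u$ or $v$, or equals $q^{p+1}$. By \eqref{eq:quadric} and \eqref{eq:reduce}, it is therefore a combination of terms $f$, $\partial_af/p$ and $\partial_bf/p$, where each $f$ is a monomial of degree $p$ and the coefficients have absolute sum at most $C$.

Give $\partial^\nu\psi$ order $|\nu|$ and $\partial^\nu q$ order $|\nu|+1$. Differentiating an entry of $O_\alpha$ of order $p<L$ gives $L$ times an entry of order $p+1$. By induction, every monomial of degree $p\le L$ is a combination of entries of order at most $p$, with absolute coefficient sum at most $t_p$, where
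\[
t_1=L,\qquad t_{p+1}=C(1+L/p)\,t_p .
\]
Since $\prod_{p=1}^L(1+L/p)=\binom{2L}L\le4^L$, we get $t_p\le C^L$.

\medskip\noindent{\bf Proof of (ii).}
Let $P=P_0(u,v)+qP_1(u,v)$ have total degree at most $L$, with $\E_\pi P^2\le1$. It suffices to bound its coefficients by $C^L$. With $x=e^a$ and $y=e^b$ we can write
\[
P=N(x,y)/(1+x+y+\kappa xy)^L,
\]
where $N$ has degree at most $L$ in each variable. The $L^2$ norm of $N$ on a fixed real square is at most $C^L$. Expanding in Legendre polynomials shows that $|N|\le C^L$ on any fixed compact subset of $\mathbb C^2$.

At $u=v=0$, equation \eqref{eq:quadric} has the roots $q=0$ and $q=1/(\kappa-1)$. For $(u,v)$ in a small fixed polydisk about the origin, the two roots stay bounded and separated, and $o=1-u-v+q$ stays away from zero at both. Each such triple $(u,v,q)$ arises from
\[
x=(u-q)/o,\qquad y=(v-q)/o,\qquad\text{with}\quad1+x+y+\kappa xy=1/o .
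\]
Hence $|P|\le C^L$ at both roots. Solving for $P_0$ and $P_1$ bounds them by $C^L$ on the polydisk. Cauchy's estimates then bound their coefficients.\qed

\section{Proof of Theorem \ref{thm:design}}\label{app:design}

For a $d_1\times d_2$ matrix $X$, define
\[
q(X)_{jl}=\E_\mu\frac{e^{b_l+X_{jl}}}{\avg_{l'}e^{b_{l'}+X_{jl'}}} .
\]
The first lemma shows that the signed mixture of lengths imitates an infinite list.

\begin{lemma}\label{lem:weights}
Weights satisfying \eqref{eq:weights} exist. In a round that starts from $\Theta$, every entry of $\E\widehat q-q(\Gamma^*-\Theta)$ has size at most $\eta=C\exp(-ck^{1/4})$.
\end{lemma}

The second shows that the ideal update contracts towards $\Gamma^*$ for every $\mu$.

\begin{lemma}\label{lem:contract}
If $\Pi X=X$ and $\max_{j,l}|X_{jl}|\le2\alpha$, then $\|X-\tau\Pi q(X)\|\le\theta\|X\|$, where $\theta=1-e^{-12\alpha}$.
\end{lemma}

Condition on the rounds before round $i$. Each purchase $(j,l)$ has probability at most $C/(d_1d_2)$. After division by $\sqrt{d_1d_2}$, the summands of $\widehat q$ thus satisfy the hypotheses of \eqref{eq:bern} with $U=d$ and $V=Cd$. Take $u=\log(2i^2d^4)$ and use $\lambda_0\le1$. This gives $\op{\widehat q-\E\widehat q}\le\lambda_i$, except with probability $d^{-3}/(2i^2)$. We may therefore assume this bound in all rounds.

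Let $\Delta=\Theta^+-\Gamma^*$, so that $\Pi\Delta=\Delta$. The optimality condition for \eqref{eq:prox}, tested at $\Gamma^*$, and the two lemmas give
\begin{align*}
\|\Delta\|^2&\le\ip{\Theta+\tau\widehat q-\Gamma^*}{\Delta}+\tau\lambda_i\big(\nuc{\Gamma^*}-\nuc{\Theta^+}\big)\\
&\le\big(\theta\|\Theta-\Gamma^*\|+\eta\big)\|\Delta\|+\tau\lambda_i\big(\nuc\Delta+\nuc{\Gamma^*}-\nuc{\Theta^+}\big).
\end{align*}
Let $\Delta''$ be the part of $\Delta$ orthogonal on both sides to the top $r$ singular vectors of $\Gamma^*$. Put $\Delta'=\Delta-\Delta''$ and $s_r=\sum_{j>r}\sigma_j(\Gamma^*)$. The nuclear norm is additive on matrices with orthogonal row spaces and orthogonal column spaces, so
\[
\nuc{\Theta^+}\ge\nuc{\Gamma^*}+\nuc{\Delta''}-\nuc{\Delta'}-2s_r .
\]
The matrix $\Delta'$ has rank at most $2r$. The last bracket above is therefore at most $2\sqrt{2r}\|\Delta\|+2s_r$. Solving the quadratic inequality gives
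\[
\|\Theta^+-\Gamma^*\|\le\theta\|\Theta-\Gamma^*\|+\eta+C\big(\lambda_i\sqrt r+\sqrt{\lambda_is_r}\big).
\]
The error added in round $i$ is multiplied by $\theta^{i-1}$ in the remaining rounds, and $\sum_i\theta^{i-1}i^4\le C$. The initial error is reduced to at most $\alpha/n\le C\lambda_0$. Summing and squaring proves the theorem.\qed

\subsection{Proof of Lemma \ref{lem:weights}}

Let $L=\lfloor k^{1/4}/2\rfloor$. If $L=0$, take $\beta_1=1$ and all other weights zero. Otherwise let $h=1/(4L^2)$. Every point of $[0,h]$ is within $h^2$ of some $1/m$ with $4L^2\le m\le16L^4\le k$. For $P$ of degree at most $L$, Markov's polynomial inequality gives $|P'|\le(2L^2/h)\max_{[0,h]}|P|$ on $[0,h]$. Therefore
\[
\max_{[0,h]}|P|\le\max_{m\le k}|P(1/m)|+\tfrac12\max_{[0,h]}|P| .
\]
So $|P(0)|\le2\max_{m\le k}|P(1/m)|$, and linear programming duality gives \eqref{eq:weights}.

Fix $j$, $l$ and the tastes. With a list of length $m$, the user buys $l$ with probability $t_j(l)\,w(j,l)\,\E[1/Z_m]$, where
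\[
Z_m=\frac1m\Big(w(j,l)+\sum_{i=2}^mw(j,l_i)\Big)
\]
and the $l_i$ are independent draws from $t_j$. Let $Z_\infty=\sum_{l'}t_j(l')w(j,l')$. Expand $\E Z_m^p$ according to which indices coincide. A pattern with $p'$ distinct indices other than $1$ occurs $(m-1)\cdots(m-p')$ times. Hence $\E Z_m^p$ is a polynomial in $1/m$ of degree at most $p$, with constant term $Z_\infty^p$. By \eqref{eq:weights},
\[
\sum_m\beta_m\,\E P(Z_m)=P(Z_\infty)\qquad\text{whenever }\deg P\le L .
\]
The polynomial $P(x)=M^{-1}\sum_{p\le L}(1-x/M)^p$ is within $Ce^{-cL}$ of $1/x$ on $[1/M,M]$. Since $\|\beta\|_1\le2$, the sum $\sum_m\beta_m\E[1/Z_m]$ is within $Ce^{-cL}$ of $1/Z_\infty$. Multiply by $d_2t_j(l)w(j,l)\le C$ and average over the tastes. The two quantities become $(\E\widehat q\,)_{jl}$ and $q(\Gamma^*-\Theta)_{jl}$.\qed

\subsection{Proof of Lemma \ref{lem:contract}}

The map $q$ is the gradient of $\Phi(X)=\E_\mu\avg_j\log\avg_le^{b_l+X_{jl}}$. The second derivative of $\Phi$ in a direction $G$ is an average of variances of the rows of $G$. Along the segment from $0$ to $X$, these variances are taken under densities in $[e^{-6\alpha},e^{6\alpha}]$. For $\Pi G=G$, the second derivative therefore lies between $e^{-6\alpha}\|G\|^2$ and $e^{6\alpha}\|G\|^2$.

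It follows that the derivative of $X\mapsto X-\tau\Pi q(X)$ has norm at most $\theta$ on the range of $\Pi$. Finally, $q(0)_{jl}$ does not depend on $j$, so $\Pi q(0)=0$. Integrate along the segment.\qed

\section{Proof of the information-theoretic lower bound in Theorem \ref{thm:designlb}}\label{app:designlb}

It suffices to prove each term separately.

\medskip\noindent{\bf The sampling term.}
Let all tastes be zero, and assume $d_1\ge d_2$ by symmetry. Take a $(d_1/2)\times r$ sign matrix, repeat it $\lfloor d_2/(2r)\rfloor$ times, and pad it with zero columns to get a $(d_1/2)\times(d_2/2)$ matrix $E$. For $0<h\le\alpha$, the matrix
\[
h\begin{pmatrix}E&-E\\-E&E\end{pmatrix}
\]
lies in $\Omega_\alpha$ and has rank at most $r$. The Varshamov--Gilbert bound gives more than $2^{rd_1/16}$ such matrices at pairwise distance at least $ch$ \cite[Lemma 2.9]{Tsy}.

Any two of them differ by at most $2h$ in each entry. By Hoeffding's lemma, the Kullback--Leibler divergence between their purchase laws is at most $2h^2$ on any lists. By the chain rule, it is at most $2nh^2$ for any adaptive design. Fano's inequality \cite[Theorem 2.5]{Tsy} with $h=c\min\{1,\sqrt{rd/n}\}$ gives the first term.

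\medskip\noindent{\bf The identification term.}
We use the model \eqref{eq:twoclass} with $x=e^a$, $y=e^b$ and $\kappa=e^\gamma$. Let $s,t$ range over the ratios of two integers in $[k]$, and put $Z_{st}=1+sx+ty+\kappa stxy$. For any lists of length at most $k$, the table of class probabilities is determined by the expectations of
\begin{equation}\label{eq:family}
1,\quad\frac1{Z_{st}},\quad\frac x{Z_{st}},\quad\frac y{Z_{st}},\quad\frac1{1+sx},\quad\frac1{1+\kappa sx},\quad\frac1{1+ty},\quad\frac1{1+\kappa ty}.
\end{equation}
The last four cover the cases where one list contains a single class. The family has $m\le Ck^4$ members.

Choose a prime $P$ with $\max\{k,2/\alpha\}<P\le Ck$, and let $\kappa=1+1/P$. Each $Z_{st}$ is irreducible because $\kappa\ne1$. Also $\kappa s\ne s'$ for all ratios $s,s'$, because $P>k$. The denominators in \eqref{eq:family} are thus pairwise non-proportional irreducible polynomials. In a vanishing linear combination, each denominator must divide the sum of its own numerators. That sum has lower degree, so it is zero. Hence the functions are linearly independent.

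Over a common denominator, their numerators have degree at most some integer $g\le Ck^4$. They therefore remain independent on the grid
\[
x,y\in\big\{1+i/\lceil2g/\alpha\rceil:\ 0\le i\le g\big\},
\]
whose points are admissible tastes. Select $m$ grid points at which the matrix $F_\kappa$ of values is invertible, with one row for each function. Its entries are rationals with numerators and denominators at most $k^C$. So $|\det F_\kappa|\ge k^{-Cm^2}$, and by Cramer's rule the entries of $F_\kappa^{-1}$ are at most $\exp(k^C)$ in size.

Let $\pi'$ be the uniform distribution on the selected points. Let $\kappa'=\kappa+\exp(-k^{C'})$, and put
\[
\pi=F_\kappa^{-1}F_{\kappa'}\pi' .
\]
The entries of $F_\kappa$ are $C$-Lipschitz in $\kappa$. For $C'$ large enough, every entry of $\pi$ is therefore within $1/m$ of $1/m$. The constant function shows that these entries sum to one, so $\pi$ is a distribution.

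The models $(\kappa,\pi)$ and $(\kappa',\pi')$ give the same expectations to \eqref{eq:family}. They thus have the same purchase law on every pair of lists of length at most $k$. Their interactions have rank one and are at distance at least $c\exp(-k^{C'})$, which gives the second term.\qed

\end{document}
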